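# Quick-Draw Bandits Revisited: A One-Line Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quick-Draw policy of Everett, Lu, Raff, Camacho and Holt selects arms in a metric space by interpolating past payouts. Its main guarantee is a high-probability regret bound of order $C^2\sqrt T\ln^2(2T^2/\delta)$, originally derived through martingale concentration. In this manuscript, we prove that bound in one line, with its stated constants, for every policy and on every sample path. The proof is short because the theorem's bandwidth condition forces $C^2$ to be at least the horizon. The theorem is therefore true, but it does not imply sublinear regret, and we show that no sublinear bound holds at its level of generality. We also give a short proof of the accompanying confidence bound and clarify its quantifiers.

## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm $x_t$ from a set $\mathcal X$ and sees a noisy payout $y_t$ with mean $\mu(x_t)\in[0,1]$. Performance is measured by the regret

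$$r_t:=\sup_{x\in\mathcal X}\mu(x)-\mu(x_t),\qquad R_T:=\sum_{t=1}^T r_t .$$

When there are too many arms to try each one, it is common to assume that $\mu$ is $L$-Lipschitz in a known metric. An observation then carries information about nearby arms.

Everett et al. [1] introduced the Quick-Draw policy for this setting. Their main theorem [1, Theorem 2] concerns a run of $T_{\max}$ rounds with hyperparameters $\rho$ and $\ell_x\le 1/\sqrt{T_{\max}-\rho^2}$. It states that, with probability at least $1-\delta$,

$$R_T\le 4CL+8C^2\sqrt T\ln^2(2T^2/\delta),\qquad C:=\sqrt{\rho^2+1/\ell_x^2}.$$

In this manuscript, we observe that the condition on $\ell_x$ rearranges to $C^2\ge T_{\max}$. Each round costs at most $1$, so $R_T\le T\le C^2$, which is already below the stated bound. This proves the theorem at full strength.

The observation also changes how the theorem should be read. It is summarized in [1] as an $\mathcal O^*(\sqrt T)$ guarantee, but $C$ cannot stay fixed as the horizon grows. We do not prove that summary. Section 5 shows that it is false, and that deleting the bandwidth condition does not rescue it.

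## 2 Review of Existing Methods

The only earlier argument for the theorem that we know is the one in [1]. It follows the usual upper confidence bound (UCB) analysis [2, 3]. The estimation error is split into bias and noise. The bias is controlled by Cauchy–Schwarz, and the noise by Freedman's inequality with a union bound over rounds. Optimism then converts the confidence bound into a bound on each $r_t$, and these are summed. Our proof of the regret bound needs none of these steps.

That argument also has gaps. It treats a tail estimate for each arm as holding for all arms at once. It bounds $\sum_{t\le T}t^{-1/2}$ above by $\sqrt T$, which is a lower bound. Its final simplifications lose a factor $\sqrt T$ in the first term and a factor $\rho^{-2}$ in the second. We use no result of [1].

The limits of Lipschitz bandits are well understood. On the unit interval, the optimal worst-case regret exponent is $2/3$, by work of Kleinberg [4]; see also [5, Theorem 1.1]. Kleinberg, Slivkins and Upfal [5] treat general metric spaces. Recently, Loh et al. [6] gave a regret bound with exponent $(d+1)/(d+2)$ in dimension $d$ for another policy based on kernel averaging. We cite these results only for context.

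The inequality $R_T\le T$ is of course standard. Our contribution is to notice that it implies the theorem. In our separate proof of the confidence bound, the bias argument is taken from [1] and reproved, and the martingale estimate is the classical Azuma–Hoeffding argument [7, 8]. Proposition 1 is the standard needle-in-a-haystack construction [3, 5]. Proposition 3 uses shattering, the usual obstruction to uniform convergence [9].

## 3 The Quick-Draw Bandit Policy

### 3.1 Stationary reward setting

As in [1], the arms form a metric space $(\mathcal X,D)$ with $D\le1$, and $\mu:\mathcal X\to[0,1]$ is $L$-Lipschitz. Fix $\rho,\ell_x>0$, and write $[T]:=\{1,\dots,T\}$. After $T$ observations, define

$$\nu_s(x):=\frac1{\rho^2+D(x,x_s)^2/\ell_x^2},\qquad \hat\Sigma_T(x):=\Big(\sum_{s\in[T]}\nu_s(x)\Big)^{-1/2},$$

$$\hat\mu_T(x):=\hat\Sigma_T^2(x)\sum_{s\in[T]}\nu_s(x)\,y_s .$$

In round $T+1$, the policy plays a maximizer of the index

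$$\min\big(\hat\mu_T(x)+\gamma_{T+1}\hat\Sigma_T(x),\,1\big).$$

No tie-breaking rule is specified in [1]. We regard the first round as a tie among all arms.

### 3.2 Interpreting the hyperparameters

Put $C:=\sqrt{\rho^2+1/\ell_x^2}$ and $C_1:=C/\rho^2$. For a horizon $T_{\max}>\rho^2$, the theorems of [1] prescribe

$$\ell_x\le\frac1{\sqrt{T_{\max}-\rho^2}},\qquad \gamma_T:=2L+4C_1\ln^2(2T^2/\delta).\tag{1}$$

We take $0<\delta<1$, since a claim with probability at least $1-\delta$ is empty for $\delta\ge1$. Squaring and inverting the first condition gives $1/\ell_x^2\ge T_{\max}-\rho^2$, that is,

$$C^2\ge T_{\max}.\tag{2}$$

## 4 Regret Bound

We number the theorems as in [1] and prove them in Appendix A. Here the main result, Theorem 2, is independent of Theorem 1.

Only the confidence bound needs an assumption on the noise $\varepsilon_s:=y_s-\mu(x_s)$. For $\tau>0$, call the noise *$\tau$-sub-Gaussian* if

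$$\mathbb E\big[e^{u\varepsilon_s}\mid x_1,y_1,\dots,x_{s-1},y_{s-1},x_s\big]\le e^{u^2\tau^2/2}\qquad\text{for all }s\text{ and all }u\in\mathbb R.$$

This covers $\mathcal N(0,\tau^2)$ noise. The proof in [1] assumes symmetric noise with $|\varepsilon_s|\le1$, which is covered with $\tau=1$ because $\cosh u\le e^{u^2/2}$.

**Theorem 1.** *Assume (1), and let the noise be $\tau$-sub-Gaussian. For any policy, consider the event*

$$E_x:=\Big\{|\mu(x)-\hat\mu_T(x)|\le\gamma_{T+1}\hat\Sigma_T(x)\ \text{ for all }T\in[T_{\max}]\Big\}.$$

*(a) If $\tau\le8$, then $P(E_x)\ge1-\delta$ for every $x\in\mathcal X$.*

*(b) If $\rho\tau\le8$, then with probability at least $1-\delta$ all the events $E_x$ occur together.*

For the noise used in the proof in [1], the bound thus holds arm by arm for every $\rho$. It holds for all arms at once when $\rho\le8$, a range that includes the value $\rho^2=10^{-7}$ used in their experiments.

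Some restrictions of this kind are necessary. With a single arm and $T=1$, the error is $|\varepsilon_1|$ while the radius does not depend on $\tau$, so $\tau$ cannot be arbitrary. Proposition 3 shows that $\rho$ cannot be arbitrary in the simultaneous statement.

The main theorem needs neither restriction.

**Theorem 2.** *Assume (1). For every policy, every noise distribution and every sample path, and for all $T\in[T_{\max}]$,*

$$R_T\le4CL+8C^2\sqrt T\ln^2(2T^2/\delta).$$

*Moreover, $R_T=\mathcal O\big(C^2\sqrt T\ln^2(2T^2/\delta)\big)$ with an absolute implied constant. In particular, Quick-Draw satisfies both bounds with probability at least $1-\delta$.*

## 5 Evaluation on Constructed Instances

One might hope that a longer argument would extract a better rate from the same hypotheses. In the worst case, however, $R_T\le T$ is exact.

**Proposition 1.** *Let $\mathcal X$ consist of $K$ arms at mutual distance $1$. For every $T$ and every policy, there is a noiseless $1$-Lipschitz payout function with $P(R_T=T)\ge1-T/K$.*

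For Quick-Draw tuned as in (1), two arms already suffice for linear regret. Suppose the payouts are nonnegative and $\rho\le16$. Since $\hat\Sigma_T\ge\rho/\sqrt T$, inequality (2) gives

$$\gamma_{T+1}\hat\Sigma_T(x)\ge\frac{4C\ln^28}{\rho\sqrt T}\ge\frac{16}{\rho}\ge1\qquad(T\le T_{\max}).$$

Every index then equals $1$ throughout the run, so the tie-breaking rule makes every choice. Take two arms at distance $1$ with deterministic payouts $0$ and $1$. If the rule ignores payouts, the expected regrets under the two labelings of the arms sum to $T$. One labeling therefore has $\mathbb ER_T\ge T/2$.

One might instead drop the bandwidth condition, so that $C$ stays fixed as $T$ grows. The bound then fails, even with a constant that depends on the instance.

**Proposition 2.** *Fix any $\rho,\ell_x>0$ and any nonnegative sequence $(\gamma_T)$, and let $h:=\min(1,\rho\ell_x/2)$. There is a noiseless $1$-Lipschitz instance with three arms in $[0,1]$ on which Quick-Draw, breaking ties in a fixed order, has $R_T=hT/2$ for every $T$.*

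Our last example explains why Theorem 1 has two parts.

**Proposition 3.** *Fix $\delta\in(0,1)$. For all sufficiently large $T_{\max}$, there are hyperparameters satisfying (1), a finite $1$-Lipschitz instance with symmetric $\pm1$ noise, and a tie-breaking rule for which Quick-Draw has $P\big(\bigcap_xE_x\big)=0$.*

## 6 Conclusion

The Quick-Draw regret bound follows directly from its bandwidth condition and the boundedness of the mean payouts. It holds with the published constants, but it does not distinguish Quick-Draw from any other policy. This does not bear on the empirical comparisons in [1], which use $\ell_x=1$ and lie outside condition (1).

## A Proofs

### A.1 Proof of Theorem 1

Fix $x$ and $T\le T_{\max}$, and suppress $x$ from the notation. Write $D_s:=D(x,x_s)$ and $\alpha_s:=\nu_s\hat\Sigma_T^2$. The weights $\alpha_s$ are positive and sum to $1$. Since $0\le D_s\le1$,

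$$\max(\rho^2,\,C^2D_s^2)\le\frac1{\nu_s}\le C^2,\qquad\text{and so}\qquad\frac\rho{\sqrt T}\le\hat\Sigma_T\le\frac C{\sqrt T}.\tag{3}$$

Cauchy–Schwarz, (3) and (2) give

$$\sum_s\alpha_sD_s\le\Big(\sum_s\alpha_sD_s^2\Big)^{1/2}=\hat\Sigma_T\Big(\sum_s\nu_sD_s^2\Big)^{1/2}\le\hat\Sigma_T\frac{\sqrt T}C\le\hat\Sigma_T .$$

By the Lipschitz property, it follows that

$$|\mu(x)-\hat\mu_T|\le L\hat\Sigma_T+\Big|\sum_s\alpha_s\varepsilon_s\Big|.$$

Let $\lambda_T:=\ln(2(T+1)^2/\delta)$, so that $\gamma_{T+1}=2L+4C_1\lambda_T^2$. Because $\lambda_T>\ln 8>2$, we have $8\sqrt{2\lambda_T}\le4\lambda_T^2$. It therefore suffices to show

$$\Big|\sum_s\alpha_s\varepsilon_s\Big|\le8C_1\hat\Sigma_T\sqrt{2\lambda_T}.\tag{4}$$

We use the Chernoff bound: if $\mathbb Ee^{uZ}\le e^{u^2v/2}$ for all real $u$, then $P(|Z|>\sqrt{2v\lambda})\le2e^{-\lambda}$. In both parts, the failure probabilities sum to at most

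$$\sum_{T\ge1}2e^{-\lambda_T}=\delta\sum_{T\ge1}(T+1)^{-2}<\delta .$$

*(a)* Let $Z_T:=\sum_{s\le T}\nu_s\varepsilon_s$. For fixed $x$, the coefficient $\nu_s\le\rho^{-2}$ is determined by $x_s$. Successive conditioning gives $\mathbb Ee^{uZ_T}\le\exp\big(u^2\tau^2T/(2\rho^4)\big)$. Hence, with probability at least $1-\delta$, we have $|Z_T|\le\tau\rho^{-2}\sqrt{2T\lambda_T}$ for all $T\le T_{\max}$. On this event, (3) yields

$$\Big|\sum_s\alpha_s\varepsilon_s\Big|=\hat\Sigma_T^2|Z_T|\le\hat\Sigma_T\cdot\frac C{\sqrt T}\cdot\frac{\tau\sqrt{2T\lambda_T}}{\rho^2}=\tau C_1\hat\Sigma_T\sqrt{2\lambda_T}.$$

This gives (4) when $\tau\le8$.

*(b)* With probability at least $1-\delta$, we have $|\varepsilon_s|\le\tau\sqrt{2\lambda_s}$ for all $s\le T_{\max}$. This event does not involve $x$. On it, every convex combination of $\varepsilon_1,\dots,\varepsilon_T$ has absolute value at most $\tau\sqrt{2\lambda_T}$. By (3) and (2),

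$$8C_1\hat\Sigma_T\ge\frac{8C}{\rho\sqrt T}\ge\frac8\rho\ge\tau .$$

So (4) holds for all $x$ and all $T\le T_{\max}$ at once. ∎

### A.2 Proof of the regret bound

**Proof of Theorem 2.** Since $\mu$ takes values in $[0,1]$, each $r_t\le1$. By (1),

$$R_T\ \le\ T\ \le\ T_{\max}\ \le\ \rho^2+1/\ell_x^2\ =\ C^2\ \le\ 8C^2\sqrt T\ln^2(2T^2/\delta),$$

where the last step uses $T\ge1$, $\delta<1$ and $8\ln^22>1$. As $4CL\ge0$, both claims follow. ∎

### A.3 Proofs for the constructed instances

**Proof of Proposition 1.** Run the policy for $T$ rounds with every payout equal to $0$. It visits at most $T$ arms, so some arm $j$ is visited with probability at most $T/K$. Let $\mu$ be the indicator of $j$, which is $1$-Lipschitz. With the same internal randomness, the run on $\mu$ agrees with the all-zero run until $j$ is played. Thus, with probability at least $1-T/K$, arm $j$ is never played and $R_T=T$. ∎

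**Proof of Proposition 2.** Take $\mathcal X=\{0,h/2,h\}$ with the usual distance. Set $\mu(0)=\mu(h)=0$ and $\mu(h/2)=h/2$. Break ties in the order $0,\,h,\,h/2$, so the first arm played is $0$.

Suppose that only endpoints have been played in the first $T$ rounds. Then $\hat\mu_T\equiv0$, and the index is a nonincreasing function of

$$W(x):=\sum_{s\le T}\nu_s(x)=\rho^{-2}\sum_{s\le T}f\Big(\frac{x-x_s}{\rho\ell_x}\Big),\qquad f(u):=\frac1{1+u^2}.$$

For $x\in[0,h]$, every argument of $f$ lies in $[-1/2,1/2]$. There $f''(u)=(6u^2-2)/(1+u^2)^3<0$. So $W$ is concave on $[0,h]$, and $W(h/2)\ge\min(W(0),W(h))$. Some endpoint therefore has an index at least as large as that of the midpoint, and an endpoint is played again. By induction, every round costs $h/2$. ∎

**Proof of Proposition 3.** Write $N:=T_{\max}\ge25$, and set

$$\rho:=N^{1/4},\qquad\ell_x:=(N-\sqrt N)^{-1/2},\qquad h:=\rho\ell_x=(\sqrt N-1)^{-1/2}\le\tfrac12 .$$

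The bandwidth condition in (1) holds with equality, and $C_1=1$.

There is one arm for each $i\in[N]$ and one for each subset $S\subseteq[N]$. Put $D(i,S)=D(S,i)=h$ when $i\in S$, and put all other pairs of distinct arms at distance $2h$. All nonzero distances lie in $\{h,2h\}$, so $D$ is a metric bounded by $1$. Let $\mu\equiv1$ and $L=1$, and let the $\varepsilon_t$ be independent fair signs. In round $t$, break ties in favor of arm $t$.

Suppose that every $E_x$ occurs. Then every index equals $1$ throughout the run, so $x_t=t$ for all $t\in[N]$. Let $S$ be the set of rounds whose noise has the majority sign, choosing either sign in case of equality, and let $p:=|S|/N\ge1/2$. We have $\nu_t(S)=1/(2\rho^2)$ for $t\in S$, and $\nu_t(S)=1/(5\rho^2)$ otherwise. Hence

$$|\hat\mu_N(S)-\mu(S)|=\frac{p/2-(1-p)/5}{p/2+(1-p)/5}=\frac{7p-2}{3p+2}\ge\frac37 .$$

On the other hand, $\sum_t\nu_t(S)\ge N/(4\rho^2)$, so

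$$\gamma_{N+1}\hat\Sigma_N(S)\le\Big(4+8\ln^2\big(2(N+1)^2/\delta\big)\Big)N^{-1/4}.$$

For large $N$ this is less than $3/7$, which contradicts $E_S$. ∎
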